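# The Price of Exploration in Active Learning of Gaussian Processes: An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A survey of a spatial field spends one budget on two tasks: learning the kernel, and placing observations where that kernel says they belong. We determine how much the best sequential policy loses against the exactly optimal design for the true kernel. We treat Gaussian Processes (GPs) with measurement noise and exponentially decaying correlations on arbitrary subsets of a $d$-dimensional grid. With $k$ observations and $m$ regions, each with an unknown stationary kernel, the worst-case loss is $m^{1-\alpha}k^{\alpha}$ up to logarithmic factors. For mutual information and predictive variance, $\alpha=2/3$. For entropy, $\alpha=\max\{1/2,(2d-2)/(3d-2)\}$, which is $1/2$ in the plane and $4/7$ in three dimensions. The dimension enters through isoperimetry: a rate-optimal policy explores by building a patch of a promising design, and pays for its surface if the design is abandoned. For $m=1$, the lower bounds need only one isotropic kernel with two possible bandwidths. We also give a bound for arbitrary priors in terms of the parameter entropy.

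**Keywords:** Active Learning, Gaussian Processes, Sequential design, Regret, Isoperimetry

## 1 Introduction

Consider a robot that can take $k$ measurements of water quality in a lake. The best locations depend on the covariance of the field, which has to be learned from the same measurements. A location cannot be given back once it has been measured. Early choices, made under a poor model, therefore remain in the final design.

For a known Gaussian model, adaptivity does not help (*cf.* Wasilkowski & Woźniakowski, 1984). One optimizes a fixed set for entropy (Shewry & Wynn, 1987) or mutual information (Caselton & Zidek, 1984; Guestrin et al., 2005). For unknown parameters, Krause and Guestrin (2007) asked how much sequential design can gain. They bounded the entropy of every policy by the value of an *oracle* that is told the parameters, plus the parameter entropy $H(\Theta)$. They also analyzed a policy that first tests and then selects greedily. Its guarantee loses a factor $1-1/e$, does not charge the tests to the budget, and needs a gap between the candidate bandwidths. This leaves open how close any policy can come to the oracle. We call the shortfall the *price of exploration*.

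Geostatistical designs often add close pairs of locations to learn the kernel (Diggle & Lophaven, 2006; Zhu & Stein, 2006). Hoang et al. (2014) approximate the Bayes-optimal policy by planning. Müller-Gronbach and Ritter (1998) obtain first-order optimal adaptive designs on an interval. Yue and Guestrin (2011) learn submodular objectives over repeated rounds, against a $1-1/e$ benchmark. Wang (2026) studies estimated kernels when the goal is to maximize the field. We know of no earlier matching bounds on the loss against the exact oracle design in our setting.

A rough calculation explains our rates. Suppose two designs differ in value by $\delta$ per observation, and the kernel decides which is better. Guessing costs $\delta k$, and finding out takes $n\approx\delta^{-2}$ observations. Scattered test pairs cost order $n$, which leads to $k^{2/3}$. For entropy, one can instead build a compact patch of one design. If that design is wrong, the patch costs $\delta n$ in its interior and $n^{1-1/d}$ along its surface. Balancing these against $\delta k$ gives our exponent. For $d\ge3$ it lies strictly between the exponents $1/2$ and $2/3$ of finite partial monitoring games (Bartók et al., 2014).

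We prove:

- matching upper and lower bounds, up to logarithms, on the price of exploration for entropy in every dimension;
- matching bounds, with exponent $2/3$, for mutual information and predictive variance;
- the optimal dependence on the number of regions of a nonstationary GP;
- a converse to the bound of Krause and Guestrin (2007), including a version for arbitrary priors.

## 2 Gaussian Processes

Let $\mathcal V\subset\mathbb Z^d$ be a finite set of sites, of any shape. The field $\mathcal X_{\mathcal V}$ is a zero-mean GP with kernel $K_\theta$, which includes the measurement noise. The parameter $\Theta$ has a prior $P$ on a finite set, which may be arbitrarily large. Throughout, we assume

$$K_\theta\succeq I,\qquad |K_\theta(x,y)|\le s\,e^{-\|x-y\|_2/\ell}\qquad\text{for all }\theta,x,y. \tag{2.1}$$

Exponential, Gaussian and Matérn kernels with bounded parameters satisfy (2.1) once independent noise of unit variance is added. Summing over rows gives $K_\theta\preceq\kappa I$ for a constant $\kappa$.

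Constants depend only on $d,s,\ell$. The notation $\tilde O$ also hides powers of $\log k$, where $2\le k\le|\mathcal V|$ is the budget. It hides no dependence on $|\mathcal V|$ or on the number of parameter values.

We say that the family of kernels has **type $(m,p)$** if $\mathcal V$ can be partitioned into $m$ regions $\mathcal V^{(i)}$ with the following property. For every $i$ and every displacement $h\in\mathbb Z^d$, the functions

$$x\mapsto K_\theta(x,x+h),\qquad x\in\mathcal V^{(i)},\ x+h\in\mathcal V,$$

span a space of dimension at most $p$ as $\theta$ varies.

Every family of stationary kernels has type $(1,1)$, with no parametric form required. Any family of $q$ kernels has type $(1,q)$. Section 6 treats nonstationary models.

## 3 Observation selection policies

We score a set $A\subseteq\mathcal V$ by entropy, mutual information, or total reduction in predictive variance. With $K=K_\theta$, and $K_A$ its principal submatrix on $A$, these are

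$$\begin{aligned}
H_\theta(A)&=\tfrac12\log\det(2\pi eK_A),\\
\mathrm{MI}_\theta(A)&=\tfrac12\left(\log\det K_A+\log\det K_{\mathcal V\setminus A}-\log\det K\right),\\
\mathrm{VR}_\theta(A)&=\operatorname{tr}\left(K_{\mathcal VA}K_A^{-1}K_{A\mathcal V}\right).
\end{aligned}$$

A *policy* $\pi$ observes $k$ distinct sites of a single realization of the field. Each choice may depend on earlier values and on independent randomness. Let $A_\pi$ be the final set. For a criterion $G$, define

$$\operatorname{Reg}_G(\pi,\theta)=\max_{|A|=k}G_\theta(A)-\mathbb E_\theta\,G_\theta(A_\pi),\qquad
\mathcal R_G=\inf_\pi\sum_\theta P(\theta)\operatorname{Reg}_G(\pi,\theta).$$

The quantity $\mathcal R_G$ is the price of exploration. The benchmark is the exact optimum, and every observation counts against the budget.

Krause and Guestrin (2007) score a deterministic policy by the joint entropy $H(\mathcal X_\pi)$ of its observations. Corollary 5 relates this to $\mathcal R_H$. For mutual information we always score the selected set, which differs from their policy-level definition.

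## 4 Bounds on the price of exploration

Set

$$\alpha_d=\max\left\{\frac12,\ \frac{2d-2}{3d-2}\right\}.$$

Thus $\alpha_1=\alpha_2=1/2$, $\alpha_3=4/7$, $\alpha_4=3/5$, and $\alpha_d\to2/3$.

**Theorem 1.** *For every family of type $(m,p)$ there is a policy $\pi$ such that, for all $\theta$,*

$$\operatorname{Reg}_H(\pi,\theta)=\tilde O\big((mp^2)^{1-\alpha_d}\,k^{\alpha_d}\big).$$

**Theorem 2.** *For every family of type $(m,p)$ and each $G\in\{\mathrm{MI},\mathrm{VR}\}$ there is a policy $\pi$ such that, for all $\theta$,*

$$\operatorname{Reg}_G(\pi,\theta)=\tilde O\big((mp^2)^{1/3}\,k^{2/3}\big).$$

Neither theorem assumes a gap between kernels, or even that the parameter can be identified. Both are optimal in $k$ and $m$, up to logarithms.

**Theorem 3.** *For each $d$ there are $s,\ell,c>0$ such that, for all $1\le m\le k/2$:*

*(a) some instance of type $(m,1)$ has $\mathcal R_H\ge c\,m^{1-\alpha_d}k^{\alpha_d}$;*

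*(b) some instance of type $(m,1)$ has $\mathcal R_{\mathrm{MI}},\mathcal R_{\mathrm{VR}}\ge c\,m^{1/3}k^{2/3}/\log^{1/3}k$.*

*In both instances, each region carries an isotropic kernel of bounded support. Its bandwidth takes one of two values according to an independent fair bit, so $H(\Theta)=m\log2$.*

The two bandwidths approach each other as $k/m$ grows. There is therefore no conflict with logarithmic bounds that assume a fixed gap.

Without any assumption on the type, the parameter entropy still controls the price.

**Theorem 4.** *For every prior on kernels satisfying (2.1), and for each of the three criteria,*

$$\mathcal R_G=\tilde O\Big(1+\big(k\,|\mathcal V|\,H(\Theta)\big)^{1/3}\Big).$$

*A policy with two stages attains this bound.*

When $|\mathcal V|=O(k)$, the main term is $H(\Theta)^{1/3}k^{2/3}$. The instance of Theorem 3(b) has $|\mathcal V|=4k$, so this rate is optimal for MI and VR.

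**Corollary 5.** *Let $\mathrm{OPT}=\sum_\theta P(\theta)\max_{|A|=k}H_\theta(A)$. Then*

$$\mathrm{OPT}-\mathcal R_H\ \le\ \sup_\pi H(\mathcal X_\pi)\ \le\ \mathrm{OPT}-\mathcal R_H+H(\Theta).$$

Dropping $\mathcal R_H$ on the right recovers the entropy bound of Krause and Guestrin (2007). Theorems 1 and 4 supply its converse. Theorem 3(a) shows that their bound can overestimate by order $k^{\alpha_d}$, even with one bit of parameter entropy.

These results quantify the advantage of sequential over a priori design. For each criterion, that advantage equals the oracle's advantage minus $\mathcal R_G$, and the oracle's advantage involves only fixed sets. For stationary kernels it can be of order $k$ (Section 7), while $\mathcal R_G=o(k)$. In such cases sequential design recovers all but a vanishing fraction of it.

## 5 An Exploration–Exploitation Approach with Optimal Rates

Distances in this section use the maximum norm. As shown in the Appendix, we may assume that all kernels vanish beyond an integer distance $R=O(\log k)$. Write $S^+$ for the sites within distance $R$ of $S$.

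### 5.1 Covariance tests

Group the ordered pairs $(x,x+h)$ of sites with $\|h\|_\infty\le R$ into *classes*. A class is determined by the region of $x$, the displacement $h$, and the coordinates of $x$ modulo $3R+1$. There are $M=\tilde O(m)$ classes. Distinct pairs in a class are more than $R$ apart, so their values are independent.

For a sufficiently large constant $C_0$, put

$$\eta=C_0\log k,\qquad T=\lfloor p\log_2(1+\kappa^2k)\rfloor+1,\qquad\beta=5\eta^2T.$$

We observe sites in batches and maintain a set of *surviving* kernels, initially all of them. A *test* is specified before its batch is observed. It consists of a difference $\Delta$ of two survivors and a set $E$ of at most $k$ pairs from one class. The pairs must be more than $R$ from all earlier batches, and must satisfy $\sum_{e\in E}\Delta_e^2\ge\beta$.

Let $a$ be the restriction of $\Delta$ to $E$, normalized to unit Euclidean length. The test retains the survivors $K$ with

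$$\Big|\sum_{(x,y)\in E}a_{xy}\big(\mathcal X_x\mathcal X_y-K(x,y)\big)\Big|\le\eta.$$

If no kernel survives, the policy finishes arbitrarily.

**Lemma 6.** *Given the earlier batches, a test rejects the true kernel with probability at most $k^{-3}$. Each class can be tested fewer than $T$ times.*

The second claim uses the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011; Russo & Van Roy, 2013).

### 5.2 Exploration by patches

Let $F_\theta(A)=\frac12\log\det(K_\theta)_A$, which differs from $H_\theta(A)$ by a constant per site. Assume $mp^2\le k$, since otherwise Theorem 1 is trivial. Put

$$\gamma=\max\{1,2-2/d\},\qquad\delta=(mp^2/k)^{1/(1+\gamma)},\qquad L=\lceil\delta^{-2/d}\rceil,$$

$$\mu=1+\log M,\qquad U_0=\max\{\delta^2k,\ M\mu\beta\}.$$

Note that $\alpha_d=\gamma/(1+\gamma)$ and $U_0=\tilde O(\delta^2k)$.

One patch must be able to test many classes while having a small surface. To arrange this, we combine the shifted grids of Hochbaum and Maass (1985) with the *necklace splitting theorem* (Alon, 1987). It states that, given $n$ finite nonatomic measures on an interval, one can make at most $n(J-1)$ cuts and distribute the pieces into $J$ shares, each holding a $1/J$ fraction of every measure.

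The policy keeps a set $W$ of free sites and a budget $b$, initially $\mathcal V$ and $k$. It repeats the following round.

1. **Optimistic design.** Choose a survivor $\hat\theta$ and a set $A\subseteq W$ of size $\min\{b,|W|\}$ that jointly maximize $F_{\hat\theta}(A)$.

2. **Stopping criterion.** For each class $\tau$, maximize $\sum_{e\in\tau\cap(A\times A)}\Delta_e^2$ over differences $\Delta$ of survivors. Call the maximum $u_\tau$ and a maximizer $\Delta^\tau$. If $U=\sum_\tau u_\tau\le U_0$, observe $A$, spend any leftover budget arbitrarily, and stop.

3. **Choice of classes.** Otherwise, for some $n\ge1$ there are $n$ classes with $u_\tau\ge U/(n\mu)$, because $\sum_{n\le M}1/n\le\mu$. Select them and put $J=\lfloor U/(n\mu\beta)\rfloor\ge1$.

4. **Splitting.** Tile $\mathbb Z^d$ by cubes of side $L$, with a uniformly random shift. Order $W$ cube by cube, and lexicographically within each cube. Represent the sites by consecutive unit intervals. For each selected class $\tau$, define a measure by spreading mass $(\Delta^\tau_{xy})^2$ uniformly over the interval of $x$, for each $(x,y)\in\tau\cap(A\times A)$. Split these $n$ measures into $J$ shares. Let $W_j$ be the sites whose intervals meet share $j$ in positive length.

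5. **Observation.** Draw $j$ uniformly and observe the patch $S_j=A\cap W_j^+$. Test each selected class $\tau$ using $\Delta^\tau$ and the pairs $(x,y)\in\tau\cap(A\times A)$ with $x\in W_j$. Replace $(W,b)$ by $(W\setminus S_j^+,\ b-|S_j|)$.

The tests are valid because each has squared mass at least $u_\tau/J\ge\beta$.

Write $F$ for $F_\theta$ at the true parameter, and let $v(W,b)=\max\{F(B):B\subseteq W,\ |B|\le b\}$. The *loss* caused by a patch $S$ is

$$\Lambda(S)=v(W,b)-F(S)-v(W\setminus S^+,\,b-|S|).$$

**Lemma 7.** *Suppose the true kernel survives at the start of a round that tests $n$ classes. Given the past, the expected loss of that round is $\tilde O(n\,p\,\delta^{-\gamma})$.*

This is the main step. The proof inserts the patch into the unknown optimal design and restores the budget by a second exchange elsewhere. Balanced exchanges of this kind appear in analyses of local search (Cohen-Addad et al., 2016). Here the first region must be chosen without knowing the optimum or the objective.

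### 5.3 Exploration by pairs

Mutual information and predictive variance depend on covariances between selected and unselected sites. A patch of a good design need not reveal these, so we test them directly.

Put $\delta=(mp^2/k)^{1/3}$ and $n_0=\lceil\beta/\delta^2\rceil$. Call a pair *fresh* if it is more than $R$ from every observed site. While two survivors differ by at least $\delta$ on $n_0$ fresh pairs of one class, observe and test those pairs. Then take an optimal $k$-site design for any survivor, and observe as much of it as the budget allows. This policy proves Theorem 2.

## 6 Nonstationary GPs

The nonstationary model of Krause and Guestrin (2007) has the form

$$K(x,y)=\sum_{i=1}^m\lambda_i(x)\lambda_i(y)K_i(x-y),\qquad\sum_i\lambda_i(x)^2=1,$$

with known weights $\lambda_i$ attached to $m$ regions.

**Corollary 8.** *Suppose the unknown stationary kernels $K_i$ satisfy (2.1), and at most $p$ weight functions are nonzero on any one region. For fixed $p$ and any joint prior,*

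$$\mathcal R_H=\tilde O(m^{1-\alpha_d}k^{\alpha_d}),\qquad \mathcal R_{\mathrm{MI}},\mathcal R_{\mathrm{VR}}=\tilde O(m^{1/3}k^{2/3}).$$

*These rates are optimal for this model, up to logarithms.*

The joint parameter space is exponential in $m$. Even so, the loss per observation vanishes once $k/m$ exceeds a sufficiently large fixed power of $\log k$.

## 7 Hard instances

For entropy, we build a field with two competing periodic designs. The bandwidth decides which is better, and every contact between them is redundant. A policy must observe many sites before it can tell them apart, so with constant probability it acquires many sites of the wrong design. It can then continue with that design and lose in the bulk, or switch and lose along an interface. The isoperimetric inequality bounds the interface from below, in the spirit of the contour argument of Peierls (1936).

If the two bandwidths in this instance are kept a small constant distance apart, every a priori design has expected regret $\Omega(k)$.

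For the other criteria, the field consists of independent groups of four sites. An optimal design takes one site per group, but learning the bandwidth requires two. Every informative observation therefore has a constant cost.

## 8 Conclusions

We determined the worst-case price of exploration, up to logarithms, as a function of the budget, the number of regions and the dimension. For mutual information and predictive variance, testing pairs and then exploiting has the optimal rate. For entropy, exploration can take place inside a candidate design, and isoperimetry sets its cost.

Our results concern domains that are large relative to the correlation length, and do not address infill asymptotics. They bound the value of policies rather than their running time: even known-kernel entropy maximization is NP-hard in general (Ko et al., 1995). We have not shown that the dependence on $p$ is optimal, or that Theorem 4 is tight for entropy.

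## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS*.

Alon, N. (1987). Splitting necklaces. *Advances in Mathematics*, *63*, 247–253.

Barron, A., & Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, *37*, 1034–1054.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., & Szepesvári, C. (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.*, *39*, 967–997.

Bollobás, B., & Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica*, *11*, 299–314.

Caselton, W., & Zidek, J. (1984). Optimal monitoring network designs. *Statist. Prob. Lett.*, *2*, 223–227.

Cohen-Addad, V., Klein, P., & Mathieu, C. (2016). Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *FOCS*.

Diggle, P., & Lophaven, S. (2006). Bayesian geostatistical design. *Scand. J. Statist.*, *33*, 53–64.

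Guestrin, C., Krause, A., & Singh, A. (2005). Near-optimal sensor placements in Gaussian processes. *ICML*.

Hoang, T. N., Low, K. H., Jaillet, P., & Kankanhalli, M. (2014). Nonmyopic ε-Bayes-optimal active learning of Gaussian processes. *ICML*.

Hochbaum, D., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, *32*, 130–136.

Ko, C., Lee, J., & Queyranne, M. (1995). An exact algorithm for maximum entropy sampling. *Oper. Res.*, *43*, 684–691.

Krause, A., & Guestrin, C. (2007). *Nonmyopic active learning of Gaussian processes: An exploration–exploitation approach* (Technical Report CMU-ML-07-105). Carnegie Mellon University.

Müller-Gronbach, T., & Ritter, K. (1998). Spatial adaption for predicting random functions. *Ann. Statist.*, *26*, 2264–2288.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.*, *32*, 477–481.

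Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NIPS*.

Shewry, M., & Wynn, H. (1987). Maximum entropy sampling. *J. Appl. Statist.*, *14*, 165–170.

Wang, H. (2026). Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049.

Wasilkowski, G., & Woźniakowski, H. (1984). Can adaption help on the average? *Numer. Math.*, *44*, 169–190.

Yue, Y., & Guestrin, C. (2011). Linear submodular bandits and their application to diversified retrieval. *NIPS*.

Zhu, Z., & Stein, M. L. (2006). Spatial sampling design for prediction with estimated parameters. *J. Agric. Biol. Env. Statist.*, *11*, 24–49.

## A Proofs

We write $\lesssim$ for inequality up to a factor $\tilde O(1)$. Positive constants $c,C$ may change from line to line. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

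**Lemma 9.** *Let $I\preceq K,K'\preceq\kappa I$, and let $G$ be one of the three criteria.*

*(a) Adding or removing one site changes $G_K$ by at most $C$.*

*(b) For $|A|\le k$, we have $G_K(A)-G_{K'}(A)=\operatorname{tr}(\Gamma(K-K'))$ for a matrix $\Gamma$ with $\|\Gamma\|\le C$, $\|\Gamma\|_*\le Ck$ and $\|\Gamma\|_F\le C\sqrt k$. For entropy, $\Gamma$ vanishes outside $A\times A$.*

*(c) Suppose a policy observes $n$ sites, forming a set $S$. Given its random seed, the density of the observed sequence is the $N(0,K_S)$ density evaluated at $\mathbf x_S$. Moreover, $\mathbb E[\mathbf x_S^TK_S^{-1}\mathbf x_S]=n$, and the unobserved values have the usual GP conditional law.*

*Proof.* (a) Every conditional variance of an unobserved site lies in $[1,\kappa]$, which settles $H$ and MI. If $\Sigma$ is the current conditional covariance, adding $x$ increases VR by $(\Sigma^2)_{xx}/\Sigma_{xx}\le\kappa$.

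(b) Pad submatrices with zeros, and put $Q=K_{\mathcal VA}K_A^{-1}$. The gradients of the three criteria with respect to $K$ are

$$\tfrac12K_A^{-1},\qquad\tfrac12\big(K_A^{-1}+K_{\mathcal V\setminus A}^{-1}-K^{-1}\big),\qquad Q+Q^T-Q^TQ.$$

By block inversion, $K^{-1}-K_{\mathcal V\setminus A}^{-1}$ has rank $|A|$. Each gradient thus has bounded norm and rank at most $3k$. Integrate along the segment from $K'$ to $K$.

(c) Given the seed and the past, the next site is fixed. Induction gives the conditional law and expresses the density as a product of one-step predictive densities. The quadratic form is the sum of the $n$ squared standardized prediction errors. □

**Reduction to finite range.** Choose $R=O(\log k)$ so that the entries at distance greater than $R$ have absolute row sums at most $k^{-5}$. Delete these entries and add $k^{-5}I$. The resulting kernel $\tilde K$ satisfies $K\preceq\tilde K\preceq K+2k^{-5}I$. Differences between kernels are unchanged on the remaining pairs.

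By Lemma 9(c), under any policy the KL divergence from the observations under $K$ to those under $\tilde K$ is at most

$$\max_{|S|=k}\tfrac12\log\det(K_S^{-1}\tilde K_S)\le k^{-4}.$$

Their total variation distance is therefore at most $k^{-2}$. By Lemma 9(a,b), every set has regret $O(k)$, and its score changes by $O(k^{-4})$. Hence the regret of any policy changes by $O(1)$. In the upper bounds we work with $\tilde K$, increasing $\kappa$ by one.

*Proof of Lemma 6.* Given earlier batches, the variables $\mathcal X_x\mathcal X_y-K(x,y)$, $(x,y)\in E$, are independent and centered, with subexponential norm $O(\kappa)$. Since $\|a\|_2=1$, Bernstein's inequality gives the first claim.

Suppose one class is tested $T$ times, with vectors $a_t$ and differences $\Delta_t$. Then

$$\langle a_t,\Delta_t\rangle^2\ge\beta,\qquad|\langle a_r,\Delta_t\rangle|\le2\eta\ \ (r<t),\qquad\langle a_r,\Delta_t\rangle^2\le\kappa^2k\ \ (\text{all }r,t).$$

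Restricted to this class, kernel differences span a space of dimension at most $p$. Take its quotient by the common null space of the $a_r$. On the quotient, define the positive definite forms

$$Q_t(\Delta)=\sum_{r\le t}\langle a_r,\Delta\rangle^2+\frac1{\kappa^2k}\sum_{r\le T}\langle a_r,\Delta\rangle^2.$$

We have $Q_{t-1}(\Delta_t)\le4\eta^2T+T\le\beta$. The rank-one determinant formula gives

$$\frac{\det Q_t}{\det Q_{t-1}}=1+\sup_{\Delta\ne0}\frac{\langle a_t,\Delta\rangle^2}{Q_{t-1}(\Delta)}\ge2.$$

Since $Q_T=(1+\kappa^2k)Q_0$, we get $2^T\le(1+\kappa^2k)^p$. This contradicts the choice of $T$. □

*Proof of Lemma 7.* The function $F$ is nondecreasing and subadditive, and its increments are at most $C$. It is additive over sets more than $R$ apart.

Let $B$ attain $v(W,b)$, with $|B|=|A|$. Optimism and Lemma 9(b) give

$$0\le F(B)-F(A)\le F_{\hat\theta}(A)-F(A)\le C\sqrt{kU}. \tag{A.1}$$

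Assign each site to the share containing an initial segment of its interval. This partitions $W$ into sets $I_j\subseteq W_j$. The part changes at most $nJ$ times along the order, and $\sum_j|W_j\setminus I_j|\le nJ$.

*Step 1: boundaries.* For a partition of $W$, call $x\in A\cup B$ a *boundary site* if some site of $W$ within distance $2R$ lies in another part. Let $g$ count the sites of $A\cup B$ within $2R$ of a different cube. Both $A$ and $B$ are fixed before the shift, so $\mathbb Eg\lesssim k/L$.

Suppose two sites of one cube are within $2R$ of each other and are separated by a cut of the order. Their first coordinates are then within $2R$ of the first coordinate of the site just before the cut. So each cut accounts for at most $(4R+1)L^{d-1}$ further boundary sites. A partition with at most $2nJ$ cuts therefore has at most

$$\partial=g+2nJ(4R+1)L^{d-1}$$

boundary sites.

*Step 2: balancing the budget.* Define the imbalance of a set $Z$ to be $|A\cap Z|-|B\cap Z|$. The imbalances $b_j$ of the sets $I_j$ sum to zero. Let $\mathcal J_+=\{j:b_j\ge0\}$, and let $\mathcal J_-$ be its complement.

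Traverse $\bigcup_{j\in\mathcal J_-}I_j$ in the given order. The running imbalance moves in steps of size at most one, from $0$ to $-\sum_{j\in\mathcal J_+}b_j$. Cut at successive first hitting times, letting the last run extend to the end. This gives consecutive, possibly empty, runs $P_j$ of imbalance $-b_j$, one for each $j\in\mathcal J_+$.

The sets $Z_j=I_j\cup P_j$, $j\in\mathcal J_+$, have imbalance zero and partition $W$ with at most $nJ+J$ cuts. If $\mathcal J_-$ is nonempty, reverse the roles to obtain a second such partition $(Z_j)_{j\in\mathcal J_-}$.

*Step 3: exchange.* Put $D_j=(A\cap Z_j)\cup(B\setminus Z_j)$, so that $|D_j|=|B|$. Consider either partition, and let $\partial_j$ count its boundary sites in $Z_j$. Removing these from $A\cap Z_j$ separates that set from $B\setminus Z_j$. Hence

$$\begin{aligned}F(D_j)&\ge F(A\cap Z_j)+F(B\setminus Z_j)-C\partial_j\\&\ge F(B)+F(A\cap Z_j)-F(B\cap Z_j)-C\partial_j.\end{aligned}$$

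Subadditivity gives $\sum_jF(A\cap Z_j)\ge F(A)$. Removing the boundary sites of $B$ gives $\sum_jF(B\cap Z_j)\le F(B)+C\partial$. Summing over both partitions,

$$\sum_{j=1}^J\big(F(B)-F(D_j)\big)\le2\big(F(B)-F(A)\big)+C\partial. \tag{A.2}$$

*Step 4: the loss.* The set $D_j\setminus S_j^+$ has at most $b-|S_j|+|S_j\setminus D_j|$ sites. Deleting at most $|S_j\setminus D_j|$ of them makes it feasible for the next round. Also $F(D_j\cap S_j)\le F(S_j)$. Subadditivity and bounded increments therefore give

$$\Lambda(S_j)\le F(B)-F(D_j)+C\,\big|(D_j\triangle S_j)\cap S_j^+\big|. \tag{A.3}$$

Both $D_j$ and $S_j$ agree with $A$ on $I_j$. A site counted in the last term thus lies in $(A\cup B)\setminus I_j$ and is within $2R$ of $W_j$. If it is within $2R$ of $I_j$, it is a boundary site of the partition $(I_j)$, and it is counted this way for at most $(4R+1)^d$ indices. Otherwise it is within $2R$ of $W_j\setminus I_j$. The last terms of (A.3) therefore sum to $\tilde O(\partial+nJ)$.

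Average over $j$ and the shift. Use (A.1), (A.2), the bound $1/J\le2n\mu\beta/U$, and $U\ge\delta^2k$:

$$\mathbb E\Lambda\lesssim\frac{\sqrt{kU}+k/L}{J}+nL^{d-1}\lesssim n\beta\left(\frac1\delta+\frac1{\delta^2L}\right)+nL^{d-1}\lesssim n\,p\,\delta^{-\gamma}.\qquad\square$$

*Proof of Theorem 1.* The patches and the final set $A$ are pairwise more than $R$ apart, so their values add. Leftover observations cannot decrease $F$. By telescoping, the realized regret is at most the sum of the losses plus the final value of $v(W,b)-F(A)$.

Every loss is nonnegative, because a patch together with a feasible continuation is feasible. By Lemma 6 there are at most $MT\lesssim mp$ tests, so the policy terminates. By Lemma 7, the rounds that begin with the true kernel surviving have total expected loss $\tilde O(mp^2\delta^{-\gamma})$.

If the true kernel survives to the end, (A.1) bounds the final term by $C\sqrt{kU_0}\lesssim\delta k$. It is rejected with probability at most $MTk^{-3}$, and the regret is then $O(k)$. Altogether,

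$$\operatorname{Reg}_H\lesssim mp^2\delta^{-\gamma}+\delta k=2(mp^2)^{1-\alpha_d}k^{\alpha_d}.\qquad\square$$

*Proof of Theorem 2.* We may assume $mp^2\le k$. The tests observe a set $S$ with $|S|\le2n_0MT\lesssim mp^2/\delta^2$. If $2n_0MT>k$, the claimed bound holds for every policy. Otherwise the tests fit within the budget.

Rejection of the true kernel contributes $\tilde O(1)$, as above. Suppose it survives, and let $\Delta$ be its difference from the chosen survivor. Each class has fewer than $n_0$ fresh pairs with $|\Delta_e|\ge\delta$, and only $\tilde O(|S|)$ pairs are not fresh. Splitting the entries at size $\delta$ gives $\Delta=\Delta'+\Delta''$ with

$$\|\Delta'\|\le(2R+1)^d\delta,\qquad\|\Delta''\|_*\lesssim mp^2/\delta^2.$$

By Lemma 9(b), the two kernels give every $k$-set the same score up to $\tilde O(\delta k+mp^2/\delta^2)$. The final set differs from the survivor's optimal design in at most $2|S|$ sites. Lemma 9(a) and the choice of $\delta$ finish the proof. □

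*Proof of Theorem 4.* The case $H(\Theta)=0$ is immediate. Otherwise put $q=(kH(\Theta)/|\mathcal V|^2)^{1/3}$. If $q>1$, the claimed bound is at least of order $k$, so assume $q\le1$.

Include each site in a set $Z$ independently with probability $q$, and observe $S=Z^+$. Let $f_\theta$ be the density of $(Z,\mathcal X_S)$. Following the minimum complexity method of Barron and Cover (1991), let $\hat\theta$ maximize $P(\theta)\sqrt{f_\theta}$. Spend the remaining budget on an optimal design for $\hat\theta$. By Lemma 9, the realized regret is at most

$$C|S|+C\sqrt k\,\|K_{\hat\theta}-K_\theta\|_F. \tag{A.4}$$

If $|S|>k$, the policy acts arbitrarily instead. Then (A.4) still holds, with $\hat\theta$ defined from all of $\mathcal X_S$.

Fix two kernels with difference $\Delta$ and average $\bar K$, and put $Y=\frac12\bar K_S^{-1/2}\Delta_S\bar K_S^{-1/2}$. Their Gaussian laws on $S$ have Hellinger affinity

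$$\det(I-Y^2)^{1/4}\le e^{-c\|\Delta_S\|_F^2}.$$

Here $\|\Delta_S\|_F^2\ge\sum_{x\in Z}r_x$, where $r_x=\sum_y\Delta_{xy}^2\le\kappa^2$. Averaging over $Z$ gives

$$\rho(\theta,\theta'):=\mathbb E_\theta\sqrt{f_{\theta'}/f_\theta}\le\prod_x\big(1-q+qe^{-cr_x}\big)\le e^{-c'q\|\Delta\|_F^2}.$$

By the definition of $\hat\theta$ and Jensen's inequality,

$$\mathbb E_\theta\log\frac1{\rho(\theta,\hat\theta)}\le\mathbb E_\theta\log\sum_{\theta'}\frac{P(\theta')\sqrt{f_{\theta'}/f_\theta}}{P(\theta)\,\rho(\theta,\theta')}\le\log\frac1{P(\theta)}.$$

Averaging over the prior yields $\mathbb E\|K_{\hat\theta}-K_\Theta\|_F^2\le CH(\Theta)/q$. The expectation of (A.4) is then $\tilde O\big(q|\mathcal V|+\sqrt{kH(\Theta)/q}\big)$, as required. □

**Lemma 10.** *Let $\psi$ be smooth with compact support in $(1/2,\infty)$. For all small $\varepsilon>0$, there is a continuous, compactly supported isotropic correlation function $\varphi$ on $\mathbb R^d$ with $\varphi(r)=\varepsilon\psi(r)$ for $r\ge1/2$.*

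*Proof.* Take a smooth radial function $\chi$ supported in the ball of radius $1/4$, with $\int\chi^2=1$. Put $\varphi_0(x)=e^{-\|x\|_2}(\chi*\chi)(x)$. Its Fourier transform is a positive multiple of the convolution of $(1+\|\omega\|_2^2)^{-(d+1)/2}$ with $\hat\chi^2$. It is therefore at least $c(1+\|\omega\|_2)^{-d-1}$. The transform of $\psi(\|x\|_2)$ decays faster than every power. So $\varphi_0+\varepsilon\psi$ has a nonnegative transform for small $\varepsilon$. □

In both lower bounds, the regions are farther apart than the support of the kernels, and are independent. A region with bit $\pm$ has correlation function $\varphi((1\pm\delta)\|x-y\|_2)$. The number $\delta$ is always below a small constant depending only on $d$.

We take $\varepsilon$ to be a constant so small that absolute off-diagonal row sums are at most $1/2$. All correlation matrices then have spectrum in $[1/2,3/2]$. Multiplying the kernels by two gives (2.1) and decreases no regret, so we may compute with unit variances.

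*Proof of Theorem 3(a).*

*The instance.* Let $w=\lfloor(k/2m)^{1/d}\rfloor$ and $N=w^d$. Each region has $N$ cells, indexed by $z\in\{1,\dots,w\}^d$. Up to a translation of the region, cell $z$ has four sites $100z+o\,e_1$. Those with $o\in\{0,1\}$ have kind $a$, and those with $o\in\{4,6\}$ have kind $b$. The two sites of one kind in a cell form a *dimer*. Add $k-2mN$ isolated sites to the first region.

A *conflict* is a pair of sites of different kinds in the same cell or in adjacent cells. Conflicts have lengths $j$, $100\pm j$ or $\sqrt{100^2+j^2}$, with $j\in\{3,4,5,6\}$. Dimers have lengths $1$ and $2$. Other pairs in adjacent cells have lengths $100\pm j$ or $\sqrt{100^2+j^2}$, with $j\in\{0,1,2\}$. All remaining pairs have length above $130$.

These sets of lengths are disjoint. We can therefore choose $\psi$ equal to $1$ near the conflict lengths, with

$$\psi(1+u)=\frac{1+u}{10},\qquad\psi(2+2u)=\frac{1-u}{10}\qquad\text{for small }|u|,$$

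and equal to $0$ near all other lengths and beyond $120$.

Conflicts then have correlation $\varepsilon$. Dimers of one kind, the *good* kind, have correlation $\varepsilon(1-\delta)/10$. Dimers of the other kind have correlation $\varepsilon(1+\delta)/10$. The bit decides which kind is good.

Assign cost $-\frac12\log(1-r^2)$ to a dimer of correlation $r$. The good and bad costs $\phi,\phi'$ satisfy

$$\varepsilon^2/800\le\phi\le\varepsilon^2/100,\qquad\phi'-\phi\ge\varepsilon^2\delta/50.$$

*Regret of a set.* Let $|A|=k$. Write $K_A=D+E$, where $D$ contains the diagonal and the dimer entries, and $E$ contains the conflicts. The function $t\mapsto\frac12\log\det(D+tE)$ has derivative zero at $0$. On $[0,1]$ its second derivative is at most $-\frac29\|E\|_F^2$. Hence

$$-\tfrac12\log\det K_A\ge(\text{total cost of dimers in }A)+\tfrac{\varepsilon^2}5\,(\text{number of conflicts in }A).$$

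The set of all good dimers and all isolated sites has $-\frac12\log\det=mN\phi$.

Let $n_z$ be the number of sites of $A$ in cell $z$. Summed over all cells of all regions, $\sum_z(n_z-2)\ge0$. So the regret of $A$ is at least $\varepsilon^2/5$ per conflict between cells, plus the sum over cells of

$$(\text{dimer costs in }z)+\tfrac{\varepsilon^2}5(\text{conflicts in }z)-\phi-2\phi(n_z-2).$$

Call a cell *good* if $A$ contains exactly its good dimer, and *bad* if $A$ contains exactly its bad dimer. The displayed term is $0$ for a good cell and $\phi'-\phi$ for a bad cell. It is at least $\phi$ for every other cell, because such a cell has $n_z\le1$ or contains a conflict. A good cell next to a bad cell also creates a conflict.

Let $Y_i$ be the cells of region $i$ that are not good. Let $\partial Y_i$ be the grid edges joining $Y_i$ to its complement within that region. We have shown

$$\text{regret of }A\ \ge\ c\sum_{i=1}^m\big(\delta|Y_i|+|\partial Y_i|\big). \tag{A.5}$$

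For a fixed set $A$, each cell is good under at most one value of its bit. With constant $\delta$, this proves the claim about a priori designs in Section 7.

The grid isoperimetric inequality states that $|\partial Y|\ge|Y|^{1-1/d}$ whenever $1\le|Y|\le N/2$ (Bollobás & Leader, 1991). Consequently, if $|Y_i|\ge n/4$ for some $n\ge1$, region $i$ contributes to (A.5) at least

$$c\min\{\delta N,\ \delta n+n^{1-1/d}\}. \tag{A.6}$$

*Indistinguishability.* Take $n=\lceil N^{2(1-\alpha_d)}\rceil\le N$ and $\delta=c_0/\sqrt n$, with $c_0$ small. Fix a region $i$. Condition on the random seed and on the fields of all other regions. Consider the first $n$ observations in region $i$, padding with extra observations if the policy makes fewer.

Let $P_\pm$ be their laws under the kernels $K_\pm$ of this region. Let $P_0$ be their law under $K_0=(K_++K_-)/2$. We have $\|K_+-K_-\|\le C\delta$. For every set $S$, the first-order terms cancel, so

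$$\big\|(K_+)_S^{-1}+(K_-)_S^{-1}-2(K_0)_S^{-1}\big\|\le C\delta^2.$$

Concavity of $\log\det$ and Lemma 9(c) now give

$$\mathrm{KL}(P_0\|P_+)+\mathrm{KL}(P_0\|P_-)\le C\delta^2\,\mathbb E_0\|\mathbf x_S\|_2^2\le C\delta^2n.$$

For small $c_0$, Pinsker's inequality bounds the total variation between $P_+$ and $P_-$ by $1/2$.

Let $\mathcal E$ be the event that the policy makes fewer than $n$ observations in the region, or that at least half of its first $n$ have kind $a$. This event is determined by the observations above.

With fewer than $n\le N$ observations, at least $N/2$ cells are not good. Also, $n/2$ sites of the wrong kind occupy at least $n/4$ cells. So $|Y_i|\ge n/4$ on $\mathcal E$ if kind $b$ is good, and off $\mathcal E$ if kind $a$ is good. Averaged over the bit, this has probability at least $1/4$.

For our $n$ and $\delta$, (A.6) is at least $cN^{\alpha_d}$. Summing over regions and using $N\ge ck/m$ proves the claim. □

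*Proof of Theorem 3(b).*

*The instance.* Place $k$ groups along a line, at spacing $100$. Each has sites $a',a,b,b'$ at offsets $0,1,5,7$. Divide the groups into $m$ regions, each containing $N=\lfloor k/m\rfloor$ or $N+1$ groups.

Choose $\psi(1+u)=1+u$ and $\psi(2+2u)=1-u$ for small $|u|$, with $\psi=1$ near $4$ and $\psi=0$ beyond $4.5$. The groups are independent. Within a group, the only nonzero correlations lie along the path $a',a,b,b'$. They equal $\varepsilon(1\pm\delta)$, $\varepsilon$ and $\varepsilon(1\mp\delta)$. We take $\delta\le\varepsilon$.

*Regret of a set.* Both criteria add over groups. Let $g(Z)$ be the value of a subset $Z$ of a group, and let $\operatorname{cut}(Z)$ count the path edges leaving $Z$. Expanding around the identity matrix gives

$$g(Z)=\tfrac12\varepsilon^2\operatorname{cut}(Z)+O(\varepsilon^3)\quad\text{for MI},\qquad g(Z)=|Z|+\varepsilon^2\operatorname{cut}(Z)+O(\varepsilon^3)\quad\text{for VR}.$$

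Let $g^*=\max\{g(\{a\}),g(\{b\})\}$, which is the same for both bits. The bit decides which singleton is better. Their values differ by

$$\tfrac12\log\frac{1-\varepsilon^2(1-\delta)^2}{1-\varepsilon^2(1+\delta)^2}\ge2\varepsilon^2\delta$$

for MI, and by $4\varepsilon^2\delta$ for VR. Every other nonempty $Z$ has $\operatorname{cut}(Z)\le2|Z|-1$. For small $\varepsilon$, it therefore satisfies $|Z|g^*-g(Z)\ge\varepsilon^2/4$.

Taking the better singleton in each group has value $kg^*$. The sizes $|Z|$ selected by any $k$-set sum to the number of groups. Its regret is therefore at least

$$\sum_{\text{groups}}\Big(|Z|g^*-g(Z)-\tfrac{\varepsilon^2}{16}(|Z|-1)\Big)\ \ge\ c\sum_{i=1}^m(D_i+\delta B_i).$$

Here $B_i$ counts the groups of region $i$ in which $Z$ is the worse of $\{a\},\{b\}$. The number $D_i$ counts those in which $Z$ is neither singleton, including the case $Z=\emptyset$.

*Indistinguishability.* Put $t=N^{2/3}/\log^{1/3}(2N)$ and $\delta=c_0(N\log2N)^{-1/3}$. Fix a region $i$ and all other bits. Let $P_\pm$ be the laws of the policy's history.

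The first observation in a group is standard normal under both laws. Each later observation in a group of region $i$ has conditional KL divergence at most $C\delta^2(1+\|\mathcal X_{\text{group}}\|_2^2)$. Such observations occur only in groups counted by $D_i$. Truncate the squared norms at $C\log2N$; by Gaussian tails, the total expected excess over the region is $O(1)$. The chain rule then gives

$$\mathrm{KL}(P_+\|P_-)\le C\delta^2\big(\log(2N)\,\mathbb E_+D_i+1\big).$$

If $\mathbb E_+D_i\ge t$, the region contributes expected regret at least $ct$. Otherwise, for small $c_0$, the total variation distance is at most $1/2$.

In that case, consider the event that at least half of the region's groups have $Z=\{a\}$. We have $B_i+D_i\ge N/2$ on this event if $b$ is better, and off this event if $a$ is better. The region again contributes expected regret at least $c\delta N\ge c't$. Summing over regions completes the proof. □

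*Proof of Corollary 5.* For a deterministic policy, Lemma 9(c) shows that the entropy of its observations given $\Theta=\theta$ is $\mathbb E_\theta H_\theta(A_\pi)$. Therefore

$$H(\mathcal X_\pi)=\sum_\theta P(\theta)\,\mathbb E_\theta H_\theta(A_\pi)+I(\Theta;\mathcal X_\pi).$$

The last term lies in $[0,H(\Theta)]$. The supremum of the first term is $\mathrm{OPT}-\mathcal R_H$, since the value of a randomized policy is an average of the values of deterministic ones. □

*Proof of Corollary 8.* Let $D_i=\operatorname{diag}(\lambda_i)$. Then $K=\sum_iD_iK_iD_i\succeq\sum_iD_i^2=I$. Cauchy–Schwarz gives $\sum_i|\lambda_i(x)\lambda_i(y)|\le1$, so (2.1) holds.

On one region and for fixed $h$, the function $K(x,x+h)$ is a linear combination of at most $p$ known functions $\lambda_i(x)\lambda_i(x+h)$. The family thus has type $(m,p)$, and Theorems 1 and 2 apply. The instances of Theorem 3 belong to the model, with the indicators of the regions as weights. □
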